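# A Short Convergence Proof for Hybrid Extragradient and Linesearch Algorithms for Ky Fan Inequalities and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained convergence proof for the algorithms of Vuong, Strodiot and Nguyen. These algorithms seek a solution of a pseudomonotone, weakly continuous Ky Fan inequality that is also a fixed point of a strict pseudocontraction in a Hilbert space. Their theorems for Lipschitz-type bifunctions and for variational inequalities are proved as stated. Their two linesearch theorems for general bifunctions need a condition on the domain Δ of the bifunction, which the original proof uses tacitly. It holds, for example, when Δ is the whole space or the dimension is finite. We prove these two theorems under that condition, and more generally for every run of the algorithms for which their conclusion is true. A separate example shows that they are false for an arbitrary open convex Δ.

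**Keywords** Ky Fan inequality · Strict pseudocontraction · Hybrid projection method · Extragradient method · Armijo linesearch · Strong convergence

## 1 Introduction

The Ky Fan inequality contains optimization problems, variational inequalities and Nash equilibrium problems as special cases. Vuong, Strodiot and Nguyen [1] studied it together with a fixed-point problem. They combined the extragradient and linesearch iterations of Tran, Muu and Nguyen [2] with the hybrid projection method, which goes back to Haugazeau; see [3, 4]. Their main results, Theorems 4.1 and 4.2 of [1], assert strong convergence without a Lipschitz-type condition.

The proofs in [1] have three laborious parts. Subgradients are bounded through an infinite-dimensional semicontinuity theorem for subdifferentials [1, Proposition 4.3], which rests on results about uniform convergence of convex functions. The linesearch is analyzed in two cases, according to whether the stepsizes tend to zero. A further geometric proposition is needed for the second linesearch algorithm. The closest later proofs that we know, given for related algorithms by Dinh and Kim [5] and by Deng, Hu and Fang [6], quote the semicontinuity theorem and keep the two cases.

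The proof below avoids all three parts. Subgradients are bounded by one inequality and the uniform boundedness principle. The accepted trial point is shown to approach the iterate, so the last rejected one does too, whatever the stepsizes. The inequality that makes the linesearch terminate then also gives convergence. Both linesearch algorithms are handled by the same computation, and only one weak limit point has to be examined.

One hypothesis of [1] must be corrected. There the bifunction is defined on $\Delta\times\Delta$, where Δ is an open convex set containing the feasible set. The proof of [1, Proposition 4.3] evaluates it at translates $x_n+\varepsilon h$ of a weakly convergent sequence, but these points need not lie in Δ. We state this tacit assumption as (A6). Without it, Theorems 4.1 and 4.2 of [1] are false. Our Theorem 4.1 keeps exactly the printed hypotheses, gives a necessary and sufficient condition for convergence, and yields the printed conclusion under (A6).

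Several ingredients are known. Proposition 2.2 is a version of the hybrid projection argument of [3, 4], with the estimates for strict pseudocontractions of [7]. The estimate in Sect. 3 and the linesearch inequalities come from [1, 2, 8]. Bounding subgradients by function values is standard [9], and comparing a rejected trial point with the iterate is familiar from linesearch methods for variational inequalities, such as [10]. What we add is the shorter route through these ingredients, the exact convergence criterion, and the counterexample.

Section 2 treats the part common to all the algorithms. Sections 3, 4 and 5 deal with the extragradient algorithm, the linesearch algorithms and variational inequalities. The counterexample is in Sect. 6, and no convergence proof depends on it.

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times C\to\mathbb R$ and $S:C\to C$. Put
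$$E(f)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\},\qquad K=E(f)\cap\operatorname{Fix}(S).$$
We write $P_Ax$ for the point of $A$ nearest to $x$, and $\rightharpoonup$ for weak convergence. Throughout, $K\neq\emptyset$ and the following conditions of [1] hold.

- **(A1)** $f(x,x)=0$ for $x\in C$.
- **(A2)** For $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **(A3)** If $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $C$, then $f(x_n,y_n)\to f(x,y)$.
- **(A4)** For $x\in C$, the function $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $C$.
- **(B1)** For some $\xi\in[0,1[$ and all $x,y\in C$, we have $\|Sx-Sy\|^2\le\|x-y\|^2+\xi\|Vx-Vy\|^2$, where $V=I-S$.
- **(Q)** The parameters satisfy $0\le\alpha_n\le c<1$, $\ \xi<d\le\beta_n\le b<1$, and $0<\lambda\le\lambda_n\le1$.

Expanding the square turns (B1) into
$$(1-\xi)\|Vx-Vy\|^2\le2\langle Vx-Vy,x-y\rangle. \tag{1}$$

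All the algorithms of [1] have the following form. We omit the stopping test, since the theorems concern infinite runs.

**Hybrid Scheme** Choose $x_0\in C$. For $n=0,1,\dots$:

*Step 1.* Compute $y_n=\arg\min_{y\in C}\{\lambda_nf(x_n,y)+\frac12\|y-x_n\|^2\}$.

*Step 2.* Compute a point $w_n\in C$ by a rule specific to the algorithm.

*Step 3.* Set $t_n=\alpha_nx_n+(1-\alpha_n)[\beta_nw_n+(1-\beta_n)Sw_n]$.

*Step 4.* Set $x_{n+1}=P_{C_n\cap D_n}x_0$, where
$$C_n=\{z\in C:\|t_n-z\|\le\|x_n-z\|\},\qquad D_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\}.$$

**Proposition 2.1** *Let $x,v\in C$ and $\mu>0$, and let $u$ minimize $\mu f(v,\cdot)+\frac12\|\cdot-x\|^2$ over $C$. Then*
$$\langle x-u,y-u\rangle\le\mu[f(v,y)-f(v,u)]\qquad\forall y\in C. \tag{2}$$

*Proof* Compare $u$ with $u+\theta(y-u)$ for $0<\theta<1$. Minimality and convexity give
$$0\le\mu\theta[f(v,y)-f(v,u)]+\theta\langle u-x,y-u\rangle+\tfrac12\theta^2\|y-u\|^2.$$
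Divide by θ and let $\theta\to0$. □

Write $r_n=\|x_n-y_n\|$. The next proposition reduces every convergence theorem to a statement about $r_n$.

**Proposition 2.2** *Suppose that, for some constant $R$, Step 2 always provides $w_n\in C$ and a number $e_n\ge0$ with*
$$\|w_n-p\|^2\le\|x_n-p\|^2-e_n^2\quad\forall p\in K,\qquad\|w_n-x_n\|\le Re_n. \tag{3}$$

(i) *The sequence $\{x_n\}$ is well defined and bounded, and $e_n\to0$.*

(ii) *If $\liminf r_n=0$, then $x_n\to P_Kx_0$ strongly.*

*Proof* (i) Let $p\in K$. The bracket in Step 3 equals $w_n-(1-\beta_n)Vw_n$. By (1), its squared distance to $p$ is at most $\|w_n-p\|^2-(1-\beta_n)(\beta_n-\xi)\|Vw_n\|^2$. Convexity of $\|\cdot\|^2$ and (3) then give
$$\|t_n-p\|^2\le\|x_n-p\|^2-(1-c)\big[e_n^2+(1-b)(d-\xi)\|Vw_n\|^2\big]. \tag{4}$$
Thus $K\subset C_n$. The sets $C_n$ and $D_n$ are closed and convex, and $D_0=C$. If $K\subset D_n$, then $x_{n+1}$ exists, and the characterization of the projection gives $K\subset C_n\cap D_n\subset D_{n+1}$. So the scheme is well defined, and $K\subset D_n$ for all $n$.

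The inequality defining $D_n$ can be written as
$$\|z-x_n\|^2+\|x_n-x_0\|^2\le\|z-x_0\|^2\qquad\forall z\in D_n. \tag{5}$$
With $z=p$, it shows that $\{x_n\}$ is bounded. With $z=x_{n+1}$, it shows that $\|x_n-x_0\|$ increases to a limit ℓ and that $x_{n+1}-x_n\to0$. Since $x_{n+1}\in C_n$, we have $\|t_n-x_n\|\le2\|x_{n+1}-x_n\|\to0$. Now (4) gives $e_n\to0$ and $Vw_n\to0$.

(ii) Take a subsequence along which $r_n\to0$ and $x_n\rightharpoonup\bar x\in C$. Along it, $y_n\rightharpoonup\bar x$ and, by (3), $w_n\rightharpoonup\bar x$. For $y\in C$, (2) gives
$$f(x_n,y)-f(x_n,y_n)\ge-r_n\|y-y_n\|/\lambda,$$
and hence $f(\bar x,y)\ge0$. Passing to the limit in (1) for the pair $(w_n,\bar x)$ gives $V\bar x=0$. Therefore $\bar x\in K$.

By weak lower semicontinuity, $\|\bar x-x_0\|\le\ell$. So (5) with $z=\bar x$ gives, for the whole sequence,
$$\limsup\|\bar x-x_n\|^2\le\|\bar x-x_0\|^2-\ell^2\le0.$$
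Finally, the limit of (5) with $z=p\in K$ shows that $\bar x$ is the unique point of $K$ nearest to $x_0$. □

## 3 The Extragradient Algorithm

**Algorithm 1** Use the hybrid scheme with $w_n=\arg\min_{y\in C}\{\lambda_nf(y_n,y)+\frac12\|y-x_n\|^2\}$.

In this section only, we assume:

- **(A5)** There are $c_1,c_2>0$ such that $f(x,z)-f(x,y)-f(y,z)\le c_1\|y-x\|^2+c_2\|z-y\|^2$ for all $x,y,z\in C$.

**Theorem 3.1** ([1, Theorem 3.1]) *Assume (A1)–(A5), (B1), (Q), $K\ne\emptyset$, and $\delta:=1-2\max\{c_1,c_2\}\sup_n\lambda_n>0$. Then the iterates of Algorithm 1 converge strongly to $P_Kx_0$.*

*Proof* Let $p\in K$. By (A2), $f(y_n,p)\le0$. So (2) gives
$$\langle x_n-w_n,p-w_n\rangle\le-\lambda_nf(y_n,w_n),$$
$$\langle x_n-y_n,w_n-y_n\rangle\le\lambda_n[f(x_n,w_n)-f(x_n,y_n)].$$
Twice the sum of the left-hand sides equals $\|w_n-p\|^2-\|x_n-p\|^2+r_n^2+\|w_n-y_n\|^2$. Bounding the sum of the right-hand sides by (A5), we obtain (3) with
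$$e_n^2=\delta\big(r_n^2+\|w_n-y_n\|^2\big),\qquad R=\sqrt{2/\delta}.$$
Proposition 2.2(i) gives $r_n\to0$, and Proposition 2.2(ii) applies. □

## 4 The Algorithms with Linesearch

As in [1], we drop (A5) and strengthen (A3).

- **(A3bis)** The bifunction $f$ is defined on $\Delta\times\Delta$, where $\Delta\supset C$ is open and convex, and (A3) holds with Δ in place of $C$.

Subgradients are taken on Δ. Thus $g\in\partial_2f(z,x)$ means that $f(z,y)\ge f(z,x)+\langle g,y-x\rangle$ for all $y\in\Delta$. By (A4), such a $g$ exists for $z,x\in C$.

**Algorithms 2 and 2a** Fix $\alpha\in\,]0,2[$ and $\gamma\in\,]0,1[$. Use the hybrid scheme with the following Step 2.

*Step 2.1.* Let $z_n$ be the first of the trial points $z=x_n+\gamma^m(y_n-x_n)$, $m=0,1,\dots$, such that
$$f(z,x_n)-f(z,y_n)\ge\frac{\alpha}{2\lambda_n}r_n^2. \tag{6}$$

*Step 2.2.* Select $g_n\in\partial_2f(z_n,x_n)$, and set $H_n=\{x\in H:\langle g_n,x_n-x\rangle\ge f(z_n,x_n)\}$.

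*Step 2.3.* Set $w_n=P_Cq_n$, where $q_n=P_{H_n}x_n$ in Algorithm 2 and $q_n=P_{C\cap H_n}x_n$ in Algorithm 2a.

These are the algorithms of [1], where $P_{H_n}x_n$ is written $x_n-\sigma_ng_n$, with $\sigma_n=f(z_n,x_n)/\|g_n\|^2$ if $y_n\ne x_n$ and $\sigma_n=0$ otherwise.

We say that a sequence $\{x_n\}$ in $C$ *has room in* Δ if, for every $h\in H$, there is $\varepsilon>0$ such that $x_n+\varepsilon h\in\Delta$ for all large $n$. Every strongly convergent sequence in $C$ has room, because Δ is open. The proof in [1] takes for granted the following condition.

- **(A6)** Every weakly convergent sequence in $C$ has room in Δ.

It holds if Δ is weakly open, in particular if $\Delta=H$ or $\dim H<\infty$. It also holds if Δ contains all points within some fixed positive distance of $C$.

**Proposition 4.1** *Let $\{x_n\}\subset C$ have room in Δ and converge weakly to $\bar x$. If $\{z_n\}\subset C$ is bounded and $g_n\in\partial_2f(z_n,x_n)$, then $\{g_n\}$ is bounded.*

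*Proof* Otherwise, pass to a subsequence with $\|g_n\|\to\infty$ and $z_n\rightharpoonup\bar z\in C$. Given $h\in H$, take $\varepsilon>0$ so small that Δ contains $\bar x+\varepsilon h$ and, for large $n$, $x_n+\varepsilon h$. Then
$$\varepsilon\langle g_n,h\rangle\le f(z_n,x_n+\varepsilon h)-f(z_n,x_n)\to f(\bar z,\bar x+\varepsilon h)-f(\bar z,\bar x).$$
So $\sup_n\langle g_n,h\rangle<\infty$ for every $h$, which contradicts the uniform boundedness principle. □

**Theorem 4.1** *Assume (A1), (A2), (A3bis), (A4), (B1), (Q) and $K\neq\emptyset$. Then Algorithms 2 and 2a are well defined. Their iterates converge strongly to $P_Kx_0$ if and only if some subsequence of them has room in Δ. In particular, under (A6) they always converge strongly to $P_Kx_0$.*

*Proof* *Step 1. The linesearch terminates.* Taking $y=x_n$ in (2) gives
$$r_n^2\le-\lambda_nf(x_n,y_n). \tag{7}$$
Hence every trial point $z$ that violates (6) satisfies
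$$\big(1-\tfrac\alpha2\big)r_n^2\le f(z,y_n)-f(z,x_n)-f(x_n,y_n). \tag{8}$$
The right-hand side tends to $0$ as $z\to x_n$, so some trial point is accepted if $r_n>0$. If $r_n=0$, the first one is accepted.

*Step 2. Condition (3) holds.* For $p\in K$, we have
$$0\ge f(z_n,p)\ge f(z_n,x_n)+\langle g_n,p-x_n\rangle.$$
So $K\subset C\cap H_n$, and $q_n$ exists. Put $e_n=\|x_n-q_n\|$. In both algorithms, the standard projection inequalities give
$$\|w_n-p\|^2\le\|q_n-p\|^2\le\|x_n-p\|^2-e_n^2,\qquad\|w_n-x_n\|\le e_n.$$
By Proposition 2.2(i), $\{x_n\}$ is well defined and bounded, and $e_n\to0$.

The "only if" assertion was noted before (A6). For the converse, we work from now on along a subsequence that has room in Δ and satisfies $x_n\rightharpoonup\bar x$. By Proposition 2.2(ii), it suffices to prove that $\liminf r_n=0$.

*Step 3. We have $z_n-x_n\to0$.* For $g_n'\in\partial_2f(x_n,x_n)$, inequality (7) gives $r_n\le\|g_n'\|$. By Proposition 4.1, $\{y_n\}$ is bounded, and hence so is $\{z_n\}$. By the same proposition, $\{g_n\}$ is bounded.

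Write $z_n=x_n+\rho_n(y_n-x_n)$, with $0<\rho_n\le1$. Convexity and (6) give
$$0=f(z_n,z_n)\le f(z_n,x_n)-\rho_n[f(z_n,x_n)-f(z_n,y_n)]\le f(z_n,x_n)-\tfrac\alpha2\rho_nr_n^2.$$
Since $q_n\in H_n$, it follows that
$$\tfrac\alpha2\|z_n-x_n\|^2\le\tfrac\alpha2\rho_nr_n^2\le f(z_n,x_n)\le\|g_n\|e_n\to0.$$

*Step 4. We have $\liminf r_n=0$.* If $z_n=y_n$ infinitely often, this is Step 3. Otherwise, for large $n$, the preceding trial point $z_n'=x_n+(z_n-x_n)/\gamma$ was rejected. Step 3 gives $z_n'\rightharpoonup\bar x$. Along a further subsequence with $y_n\rightharpoonup\bar y$, the right-hand side of (8) at $z=z_n'$ tends to
$$f(\bar x,\bar y)-f(\bar x,\bar x)-f(\bar x,\bar y)=0.$$
Thus $r_n\to0$ along that subsequence. □

## 5 The Case of Variational Inequalities

Let $F:\Delta\to H$ and $f(x,y)=\langle F(x),y-x\rangle$. Then $E(f)$ is the solution set of the variational inequality defined by $F$ and $C$, and Algorithm 2 is Algorithm 2-VI of [1]. Here no condition such as (A6) is needed.

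**Theorem 5.1** ([1, Theorem 5.1]) *Let $\Delta\supset C$ be open and convex. Let $F$ be pseudomonotone on $C$, that is, let $f$ satisfy (A2), and suppose that $x_n\rightharpoonup x$ in Δ implies $F(x_n)\to F(x)$. Assume (B1), (Q) and $K\ne\emptyset$. Then the iterates of Algorithms 2 and 2a converge strongly to $P_Kx_0$.*

*Proof* Conditions (A1), (A3bis) and (A4) hold, and $\partial_2f(z,x)=\{F(z)\}$. By weak sequential compactness, $F$ is bounded on bounded subsets of $C$. So the conclusion of Proposition 4.1 holds without the assumption of room. The proof of Theorem 4.1 used that assumption nowhere else, and it now applies to any weakly convergent subsequence of the iterates. □

## 6 A Counterexample

This section shows that (A6) cannot simply be deleted. Following Genel and Lindenstrauss [11], we prescribe an orbit and then apply the Kirszbraun–Valentine theorem [12]: a nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$. As in Hundal's example [13], the orbit moves along a curve of unit vectors that tends weakly to zero.

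**Theorem 6.1** *In $H=\mathbb R\times L^2(0,\infty)$, there are data satisfying (A1), (A2), (A3bis), (A4), (B1), (Q) and $K\neq\emptyset$ with the following property. For a suitable selection of subgradients, Algorithms 2 and 2a generate the same sequence, with $y_n\ne x_n$ for all $n$. This sequence does not converge strongly, and it converges weakly to a point outside $E(f)$.*

*Proof* We label the iterates $x_0,x_N,x_{N+1},\dots$, where $N$ is a large integer fixed in Step 2.

*Step 1. The orbit.* For $\nu>0$, let $u_\nu(\tau)=\sqrt2\,\nu\exp(-\nu^2\tau)$. Then $\langle u_m,u_n\rangle=2mn/(m^2+n^2)$. So the $u_n$ are unit vectors, $u_n\rightharpoonup0$, and for $m<n$,
$$\|u_n-u_m\|\ge\frac{n-m}{n},\qquad\|u_{n+1}-u_{m+1}\|\le\|u_n-u_m\|. \tag{9}$$
Put $k_n=1-\langle u_n,u_{n+1}\rangle=1/(n^2+(n+1)^2)$. Starting from $a_N=N^{-1/2}$, define for $n\ge N$
$$\kappa_n=k_n/a_n^2,\qquad a_{n+1}=(1+\kappa_n)a_n,\qquad v_n=(1+\kappa_n)u_n-u_{n+1}.$$
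Since $a_n$ increases, $\kappa_n\le Nk_n\le N/(2n(n+1))$. Hence $\sum\kappa_n\le\frac12$ and $a_n^2\le3/N$, so that
$$\frac N{15n^2}\le\kappa_n\le\frac1{2n}. \tag{10}$$
Let $x_0=(0,0)$ and $x_n=(a_n,u_n)$. By construction,
$$\langle x_{n+1}-x_n,x_n\rangle=0,\qquad x_{n+1}=(1+\kappa_n)x_n-(0,v_n). \tag{11}$$

*Step 2. A contraction estimate.* We have
$$v_{j+1}-v_j=(\kappa_{j+1}-\kappa_j)u_{j+1}+\kappa_j(u_{j+1}-u_j)-(u_{j+2}-2u_{j+1}+u_j).$$
Each term has norm $O(j^{-2})$, with constants independent of $N$. For the first two terms, use (10), $\kappa_{j+1}/\kappa_j=(k_{j+1}/k_j)(1+\kappa_j)^{-2}=1+O(1/j)$, and $\|u_{j+1}-u_j\|\le1/j$. For the third, note that
$$\partial_\nu^2u_\nu(\tau)=\sqrt2\,\nu^{-1}(4r^2-6r)\exp(-r),\qquad r=\nu^2\tau,$$
so $\|\partial_\nu^2u_\nu\|$ is a constant multiple of $\nu^{-2}$.

Thus $\|v_{j+1}-v_j\|\le A/(j(j+1))$ for an absolute constant $A$. Summing and using (9), we get, for $N\le m<n$,
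$$\|v_n-v_m\|\le\frac Am\|u_n-u_m\|.$$
The second part of (9), the Cauchy–Schwarz inequality and (10) give
$$\langle v_n-v_m,u_n-u_m\rangle\ge\langle\kappa_nu_n-\kappa_mu_m,u_n-u_m\rangle=\frac{\kappa_n+\kappa_m}2\|u_n-u_m\|^2\ge\frac N{30m^2}\|u_n-u_m\|^2.$$
Fix $N$ with $4N/15\ge16A^2+1$, and put $s_n=u_n-4v_n$. The last two estimates yield
$$\|s_n-s_m\|^2\le(1-m^{-2})\|u_n-u_m\|^2\qquad(N\le m<n). \tag{12}$$
Since $v_n\to0$ and $u_n\rightharpoonup0$, letting $n\to\infty$ gives $1+\|s_m\|^2\le2-2m^{-2}$. In particular, $\|s_m\|<1$.

*Step 3. The sets and the bifunction.* Put $M_0=2/a_N$, $L=2a_N(1+M_0^2)$, $p=(L,0)$, and $x_n'=(a_n,s_n)$. For fixed $n$, the numbers $\|x_n-x_m\|-\|x_n'-x_m'\|$, $m\ne n$, are positive by (12). They have a positive limit as $m\to\infty$, because $\|s_n\|<1$. We can therefore choose $0<\eta_n\le1-\|s_n\|$ such that
$$4\eta_n\le\|x_n-x_m\|-\|x_n'-x_m'\|\quad(m\ne n),\qquad2\eta_n\le\|x_n-p\|-\|x_n'-p\|. \tag{13}$$
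Set $M_n=L/\eta_n$ for $n\ge N$, and define
$$C=\{(a,h):a\le L,\ \langle u_n,h\rangle\le1\ \ \forall n\ge8N\},$$
$$\Delta=\{(a,h):M_n(\langle u_n,h\rangle-1)<1/n\ \ \forall n\ge8N\},$$
$$\chi(h)=\sup\big\{0,\ -M_0\langle u_N,h\rangle,\ M_n(\langle u_n,h\rangle-1):n\ge N\big\},$$
$$\varphi(a,h)=\chi(h)-a,\qquad f(x,y)=L\,(\varphi(y)-\varphi(x)).$$
On any ball of radius $\frac12$, we have $\langle u_n,\cdot\rangle<1$ for all but finitely many $n$. Hence Δ is open, and the convex function φ is locally a finite maximum of continuous affine functions. In particular, φ is continuous and subdifferentiable on $H$.

On Δ, the term of index $n\ge8N$ in the definition of χ is less than $1/n$. So φ is, on Δ, a uniform limit of weakly continuous functions. Thus (A1), (A2), (A3bis) and (A4) hold. The set $E(f)$ consists of the minimizers of φ on $C$, namely the points $(L,h)\in C$ with $\chi(h)=0$. It contains $p$.

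*Step 4. The mapping $S$.* Put $w_0=(2a_N,4u_N)$ and $w_n=x_n+o_n$, where
$$o_n=\frac{L-a_n}{1+M_n^2}\,(1,-M_nu_n),\qquad\|o_n\|\le\eta_n.$$
Prescribe
$$Sp=p,\qquad Sw_0=(2a_N,0),\qquad Sw_n=x_n'-o_n.$$
All these points and their images lie in $C$. Indeed, their first coordinates are at most $L$, and their second coordinates lie in the unit ball, except for that of $w_0$. For $w_0$, use $\langle u_n,4u_N\rangle\le8N/n$.

The prescription is nonexpansive. For the pairs $(w_n,w_m)$ and $(w_n,p)$ with $m,n\ge N$, this follows from (13). It is immediate for $(w_0,p)$. For the remaining pairs,
$$\|Sw_0-Sw_n\|\le|2a_N-a_n|+1\le2<3\le\|w_0-w_n\|.$$
Extend $S$ to $H$, compose with $P_C$, and restrict to $C$. Then (B1) holds with $\xi=0$, and $p\in K$.

*Step 5. The run.* Take $\lambda_n=1$, $\beta_n=\frac12$, $\alpha_0=0$, and
$$1-\alpha_n=\|x_{n+1}-x_n\|^2/\|v_n\|^2\qquad(n\ge N).$$
By (11), $\|v_n\|^2=\|x_{n+1}-x_n\|^2+\kappa_n^2\|x_n\|^2$. Since $\kappa_n^2\le N^2k_n^2\le k_n/2$ and $\|x_n\|^2\le4$, we have $\kappa_n^2\|x_n\|^2\le2k_n\le\|x_{n+1}-x_n\|^2$. So $0\le\alpha_n\le\frac12$, and (Q) holds.

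Each proposed iterate $x=(a,h)$ satisfies $0\le a<L$ and $\chi(h)=0$. Step 1 of the scheme therefore gives $y=(L,h)\neq x$. The first trial point $z=y$ is accepted, since $f(y,x)=L(L-a)\ge(L-a)^2$. Select the subgradients
$$g_0=L(-1,-M_0u_N),\qquad g_n=L(-1,M_nu_n).$$
Direct substitution gives $x_n-\sigma_ng_n=w_n$, for $n=0$ and for $n\ge N$. As $w_n\in C$, both algorithms produce this point. Hence
$$t_0=2x_N,\qquad t_n=x_n-2(1-\alpha_n)(0,v_n).$$
Thus $C_0\cap D_0=\{z\in C:\langle x_N,z-x_N\rangle\ge0\}$, and the projection of $x_0$ onto this set is $x_N$. For $n\ge N$, (11) and the choice of $\alpha_n$ give
$$C_n=\{z\in C:\langle(0,v_n),z-x_{n+1}\rangle\le0\},\qquad D_n=\{z\in C:\langle x_n,z-x_{n+1}\rangle\ge0\}.$$
The point $x_{n+1}$ belongs to both sets. By (11), $\langle x_{n+1},z-x_{n+1}\rangle\ge0$ for every $z\in C_n\cap D_n$. So $x_{n+1}=P_{C_n\cap D_n}x_0$, and the algorithms generate the prescribed orbit.

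Finally, $x_n\rightharpoonup(\lim a_n,0)$, which is not in $E(f)$ because $\lim a_n<L$. The convergence is not strong, since $\|u_n\|=1$. □

## 7 Conclusion

The convergence of all the algorithms of [1] reduces to the single condition $\liminf\|x_n-y_n\|=0$. For the linesearch algorithms, this condition follows from an elementary bound on subgradients and inequality (8). Theorems 3.1 and 5.1 of [1] hold as printed. Theorems 4.1 and 4.2 of [1] fail for a general open convex Δ, but they hold under the assumption (A6) implicit in their original proof. The argument given here covers every run for which their conclusion is true.

## References

1. Vuong, P.T., Strodiot, J.J., Nguyen, V.H.: Extragradient methods and linesearch algorithms for solving Ky Fan inequalities and fixed point problems. J. Optim. Theory Appl. **155**, 605–627 (2012)
2. Tran, D.Q., Muu, L.D., Nguyen, V.H.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
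3. Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248–264 (2001)
4. Nakajo, K., Takahashi, W.: Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. J. Math. Anal. Appl. **279**, 372–379 (2003)
5. Dinh, B.V., Kim, D.S.: Extragradient algorithms for equilibrium problems and symmetric generalized hybrid mappings. arXiv:1508.03907 (2015)
6. Deng, L., Hu, R., Fang, Y.: A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces. arXiv:2006.04022 (2020)
7. Marino, G., Xu, H.K.: Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces. J. Math. Anal. Appl. **329**, 336–346 (2007)
8. Anh, P.N.: A hybrid extragradient method extended to fixed point problems and equilibrium problems. Optimization **62**, 271–283 (2013)
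9. Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex feasibility problems. SIAM Rev. **38**, 367–426 (1996)
10. Iusem, A.N., Nasri, M.: Korpelevich's method for variational inequality problems in Banach spaces. J. Glob. Optim. **50**, 59–76 (2011)
11. Genel, A., Lindenstrauss, J.: An example concerning fixed points. Isr. J. Math. **22**, 81–86 (1975)
12. Valentine, F.A.: A Lipschitz condition preserving extension for a vector function. Am. J. Math. **67**, 83–93 (1945)
13. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
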